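\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
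\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bstar}{\boldsymbol{\beta}_\star}
\newcommand{\bhat}{\hat{\boldsymbol{\beta}}}
\newcommand{\Sp}{S_{\rm poly}}
\newcommand{\So}{S_{\rm opt}}
\newcommand{\Sc}{S_{\rm crit}}
\newcommand{\op}{{\rm op}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Cov}{Cov}

\title{Target Recovery from Weight Outliers in Linear-Width Networks:\\ Critical vs.\ Subcritical Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two gradient steps on the same batch create outlying singular values in the first layer of a two-layer network whose width $N$, input dimension $d$ and sample size $n$ are proportional. Moniri and Hassani found that, with a first step-size $\eta_1\asymp N^{\alpha_1}$, the outliers multiply as $\alpha_1$ approaches the critical value $1/2$. We ask how much of the target direction the outliers contain jointly, and whether this amount is continuous at $\alpha_1=1/2$. For polynomial single-index targets without a linear component, we determine the best limiting overlap over all smooth activations in both regimes. For $\alpha_1<1/2$, it is the overlap of the best linear estimator built from positive powers of the labels. For $\alpha_1=1/2$, it is the overlap of the best linear estimator with arbitrary label preprocessing, and one explicit activation attains it for every target. If the link function is not even, the two values coincide exactly when it has degree four. In every other degree the overlap jumps, because the moment problem of the label is indeterminate. The jump can be exponentially large. For the Hermite link of odd degree $D$, a squared overlap of $1/2$ requires $n/d\gtrsim e^{D/4}$ at every subcritical step-size, while a ratio $n/d$ of order $D^{7/2}$ suffices at the critical one.
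\end{abstract}

\section{Introduction}

When a neural network learns features, a few singular values of its weight matrices often separate from the rest. The simplest model in which this can be analyzed is the two-layer network
\[
f_{\rm NN}(\bx)=\ba^\top\sigma(\bW\bx),\qquad \bW\in\R^{N\times d},\quad \ba\in\R^N,
\]
trained on $n$ samples in the \emph{linear-width} regime $N\asymp d\asymp n$. In this regime, one gradient step on $\bW$ produces one outlier, which sees only the linear component of the target \cite{ba}.

Moniri and Hassani \cite{MH} studied a second step. For step-sizes $\eta_1\asymp N^{\alpha_1}$ and $\eta_2\asymp N^{\alpha_2}$ with $\alpha_1,\alpha_2<1/2$, they identified a ladder of up to $\lfloor\alpha_2/(1/2-\alpha_1)\rfloor$ further outliers. They also observed that, if the batch is reused, the new directions can correlate with a target that has no linear component.

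The ladder can be made arbitrarily long by moving $\alpha_1$ toward $1/2$. Each rung is another noisy estimate of the same target direction, so a longer ladder should hold more information. One might then expect that exponents just below $1/2$ recover almost everything that the \emph{critical} step-size $\eta_1\asymp\sqrt N$ recovers. This leads to the following questions:
\begin{quote}
\emph{How close to the target is the span of all the outliers? Does it become optimal as the ladder grows? Does the limit $\alpha_1\uparrow1/2$ agree with the critical step-size?}
\end{quote}

\subsection{Contributions}
We answer these questions for polynomial single-index targets without a linear component.
\begin{itemize}
\item We compute the limiting overlap between the target and the outlier subspace for $\alpha_1<1/2$. Its supremum over activations and step-sizes is the value of an explicit polynomial regression problem (Theorem~\ref{thm:sub}).
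\item At $\alpha_1=1/2$, no activation beats the optimally preprocessed linear estimator. A single activation matches that estimator for every link, noise level and sampling ratio (Theorem~\ref{thm:crit}).
\item For links that are not even, the first value is strictly below the second unless the link is quartic (Theorem~\ref{thm:dich}). For odd Hermite links, the two sample requirements differ by a factor exponential in the degree (Theorem~\ref{thm:herm}).
\item The jump also occurs for the $\tanh$ activation with the cubic Hermite link, the pair simulated in \cite{MH}, once $d/n$ is large enough (Proposition~\ref{prop:generic} and Example~\ref{ex:tanh}).
\end{itemize}
The proofs use an operator-norm approximation of the weights that is valid up to and including the critical scale (Theorem~\ref{thm:W2}). It contains terms that are missing from the expansion in \cite{MH}, so we prove it from scratch.

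\section{Prior Work}

\paragraph{Large Gradient Steps.}
The one-step model was analyzed in \cite{ba,MLHD}, and at the critical step-size in \cite{cui,dandiRMT}. The work closest to ours is \cite{MH}, from which we take the training procedure and the exponents of the ladder. It treats polynomial activations and exponents below $1/2$, and computes the inner product of each unnormalized direction with the target. Outliers along longer training trajectories are studied in \cite{LPB,DD}, and outliers of the Hessian in \cite{MW}.

\paragraph{Batch Reuse and Label Transformations.}
The idea that a reused batch implements a nonlinear transformation of the labels comes from work on narrow networks \cite{dandi,lee,arnaboldi}. Its dependence on the learning rate is studied in \cite{tsiolis}. Label thresholding was used in \cite{CM}, and arbitrary transformations define the generative exponent \cite{damian}. Lee et al.\ \cite{lee} proved that, for a polynomial link, some power of the label attains this exponent. Thus polynomials are as good as arbitrary transformations at making the correlation with the target \emph{nonzero}. We show that they can be exponentially worse at making it \emph{large}. Our benchmark is the overlap of preprocessed linear estimators, as computed in \cite[Section 2.3]{MTV}.

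\paragraph{Moment Problems.}
Berg \cite{berg} proved that odd powers $Z^3,Z^5,\dots$ of a Gaussian variable are not determined by their moments, and that $|Z|^\alpha$ is determined exactly when $\alpha\le4$. This is the origin of the exceptional degrees below. The principle that limits of polynomials are entire functions in the indeterminate case goes back to M.~Riesz and Krein; see \cite{akh}. We use it to decide when one particular function, the posterior mean of the index, is such a limit. To our knowledge, its connection with the step-size of gradient descent has not been noticed.

\subsection{Notation}
Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\odot$ denotes entrywise products and powers. The orthogonal projection onto a subspace $\mathcal S$ is $\bPi_{\mathcal S}$. The $H_k$ are the monic probabilists' Hermite polynomials, and $\varphi$ is the standard Gaussian density. We write $\tilde O_\PP(\lambda)$ for a quantity that is $O_\PP(N^\kappa\lambda)$ for every $\kappa>0$. Constants $c,C>0$ may change from line to line.

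\section{Problem Setting}

The data are $n$ independent samples
\[
\bx_j\sim\normal(0,\mathbf I_d),\qquad z_j=\bx_j^\top\bstar,\qquad y_j=g(z_j)+\varepsilon_j,
\]
where $\|\bstar\|=1$ and $\varepsilon_j\sim\normal(0,\sigma_\varepsilon^2)$ is independent noise with $\sigma_\varepsilon\ge0$. We stack them as $\bX,\bz,\by$, and write $(z,y)$ for a generic pair. The network is initialized with independent entries $[\bW_0]_{ik}\sim\normal(0,1/d)$ and $a_i=[\ba_0]_i\sim\normal(0,1/N)$. The first layer takes two steps on the correlation loss $1-n^{-1}\by^\top\sigma(\bX\bW^\top)\ba_0$, both on the full batch:
\[
\bW_s=\bW_{s-1}+\frac{\eta_s}{n}\Big[(\ba_0\by^\top)\odot\sigma'(\bW_{s-1}\bX^\top)\Big]\bX,\qquad s=1,2.
\]
This is the reused batch setting of \cite{MH}, with the sign of the gradient fixed as in the proofs there.

\subsection{Conditions}\label{sec:cond}
\begin{condition}
We have $N\asymp d\asymp n\to\infty$ and $d/n=\phi+O(N^{-1/2})$ with $\phi>0$. The step-sizes satisfy $\eta_s\asymp N^{\alpha_s}$ with $\alpha_1\in[0,1/2]$ and $\alpha_2\in(0,1/2]$.
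\end{condition}
\begin{condition}
The activation $\sigma$ is smooth and not affine, and each of its derivatives grows at most polynomially. We put $f=\sigma'$, $c_1=\E f(h)$ and $v^2=\operatorname{Var}f(h)>0$, where $h\sim\normal(0,1)$.
\end{condition}
\begin{condition}\label{cond:link}
The link $g$ is a polynomial of degree $D\ge2$ with $\E g(z)=\E[zg(z)]=0$.
\end{condition}
Under Condition~\ref{cond:link}, the one-step direction $\bhat_1=n^{-1}\bX^\top\by$ is asymptotically orthogonal to $\bstar$.

Fix $\delta\in(0,\alpha_2)$. The \emph{outlier subspace} $\mathcal V$ is the span of the right singular vectors of $\bW_2$ whose singular values exceed $N^\delta$. Our object of study is the squared overlap
\[
R_N:=\|\bPi_{\mathcal V}\bstar\|^2 .
\]
It is the largest squared cosine between $\bstar$ and any combination of outlying singular vectors.

\section{Spectrum of the Weight Matrix}

Let $G,G'\sim\normal(0,\phi\,\E y^2)$ and $h\sim\normal(0,1)$ be independent of each other and of $(z,y)$. For $t\in\R$, define
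\begin{equation}\label{eq:Psi}
\Psi_t(y,G):=\E_{h,G'}\,f\Big(h+t\big[\phi\,y f(h)+c_1G+vG'\big]\Big).
\end{equation}
Its Taylor coefficients at $t=0$ are the polynomials
\begin{equation}\label{eq:Pk}
P_k(y,G):=\frac1{k!}\,\E_{h,G'}\Big[f^{(k)}(h)\big(\phi\,y f(h)+c_1G+vG'\big)^k\Big].
\end{equation}
Lemma~\ref{lem:geom} constructs i.i.d.\ copies $G_1,\dots,G_n$ of $G$, independent of $(\bz,\by,\ba_0)$, with $\bx_j^\top\bhat_1\approx\phi y_j+G_j$. For a function $F(y,G)$, write
\[
\bhat[F]:=\frac1n\sum_{j=1}^nF(y_j,G_j)\,\bx_j .
\]

\begin{theorem}\label{thm:W2}
Under the conditions of Section~\ref{sec:cond},
\[
\bW_2=\bW_0+c_1\eta_1\ba_0\bhat_1^\top+\mathbf T+\boldsymbol\Delta,\qquad \|\boldsymbol\Delta\|_\op=\tilde O_\PP\Big(\frac{\eta_1+\eta_2}{\sqrt N}\Big),
\]
where the $i$-th row of $\mathbf T$ is $\eta_2a_i\,\bhat[y\Psi_{\eta_1a_i}]^\top$.
\end{theorem}

Thus neuron $i$ moves along a linear estimator with its own preprocessing function $y\Psi_t$, where $t=\eta_1a_i$. If $\alpha_1<1/2$, these parameters tend to zero at a polynomial rate, and only finitely many Taylor coefficients rise above the bulk. If $\alpha_1=1/2$, the parameters are of order one, and the functions $\Psi_t$ themselves appear.

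\paragraph{Comparison with the Earlier Expansion.}
Replacing $f(h)$ by $c_1$ and $v$ by $0$ inside the $k$-th power in \eqref{eq:Pk} gives the coefficients of \cite[Theorem 4]{MH}. The difference is not negligible. For $\sigma=H_2+H_3$ we have $c_1=0$, so all the spikes in that theorem vanish. However, $P_1=12\phi y$, which gives an outlier of order $\eta_1\eta_2/\sqrt N$ when $\alpha_1+\alpha_2>1/2$. The proof in \cite{MH} absorbs the remainder of the first step into $\bW_0$, although that remainder depends on the reused samples. The exponents of the ladder are unaffected. The term $\phi yf(h)$ is the self-interaction known from narrow networks \cite{dandi,lee}.

\section{Analysis of the Learned Directions}

For a linear space $\mathcal F$ of square-integrable functions of $(y,G)$, define
\[
S(\mathcal F):=\sup_{F\in\mathcal F\setminus\{0\}}\frac{\E[zF]^2}{\E[F^2]},\qquad \rho(S):=\frac{S}{S+\phi},
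\]
with $S(\{0\})=0$. The estimator $n^{-1}\sum_jT(y_j)\bx_j$ has limiting squared cosine $\rho(\E[zT]^2/\E[T^2])$ with the target \cite{MTV}. The best choice of $T$ is the posterior mean $m(y):=\E[z\mid y]$. Two constants, which depend only on the link and the noise, govern our results:
\[
\So:=\E[m(y)^2],\qquad \Sp:=S\big(\spn\{y,y^2,y^3,\dots\}\big)\le\So .
\]

We begin below the critical scale.

\begin{theorem}\label{thm:sub}
Assume the conditions of Section~\ref{sec:cond} with $\alpha_1<1/2$. Suppose that $(\alpha_2-\delta)/(1/2-\alpha_1)$ is not an integer, and let $\Lambda$ be its integer part. Then
\[
R_N\to_\PP\rho\big(S(\mathcal F_\Lambda)\big)\le\rho(\Sp),\qquad \mathcal F_\Lambda:=\spn\{yP_0,\dots,yP_\Lambda\}.
\]
The supremum of this limit over $\alpha_1<1/2$ and over activations equals $\rho(\Sp)$. If $\sigma$ is a polynomial, the displayed statement also holds for $\alpha_1=1/2$, with $\Lambda=\deg\sigma-1$.
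\end{theorem}

Since $R_N$ is monotone in $\delta$, the upper bound holds for the excluded values of $\delta$ too. The threshold $N^\delta$ also agrees with the usual notion of an outlier. If $\alpha_1,\alpha_2<1/2$, the ratio $\alpha_2/(1/2-\alpha_1)$ is not an integer, and $\delta$ is small, then the proof shows that all remaining singular values are at most $\|\bW_0\|_\op+o_\PP(1)$.

For the critical scale, put $\Sc:=S(\spn\{y\Psi_t:t\in\R\})$.

\begin{theorem}\label{thm:crit}
Assume the conditions of Section~\ref{sec:cond} with $\alpha_1=1/2$. For every activation,
\[
\rho(\Sc)-o_\PP(1)\le R_N\le\rho(\So)+o_\PP(1).
\]
For the activation $\sigma_\circ(x)=\sin x+\cos x-e^{-1/2}x$ we have $\Sc=\So$, and hence $R_N\to_\PP\rho(\So)$.
\end{theorem}

The activation $\sigma_\circ$ does not depend on $g$, $\sigma_\varepsilon$ or $\phi$, and the constant in $\eta_1\asymp\sqrt N$ may be arbitrarily small. By Theorems~\ref{thm:sub} and \ref{thm:crit}, the best overlap is continuous at $\alpha_1=1/2$ exactly when $\Sp=\So$. The next theorem decides when this happens.

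\begin{theorem}\label{thm:dich}
Let $g$ be any polynomial of degree $D\ge1$, and let $\sigma_\varepsilon\ge0$. If $g$ is an even function, then $\Sp=\So=0$. Otherwise $\So>0$, and
\[
\Sp=\So\quad\Longleftrightarrow\quad D\in\{1,2,4\}.
\]
\end{theorem}

A link that satisfies Condition~\ref{cond:link} and is not even has $D\ge3$. Among such links, only the quartics can be served optimally by a long subcritical ladder. For example, there is no jump for $H_3+H_4$, and there is one for $H_3$ and for $H_3+H_6$. To pass the ceiling $\rho(\Sp)$, one needs both a critical first step and a non-polynomial activation.

We next measure the jump for the standard examples of large information exponent.

\begin{theorem}\label{thm:herm}
There are absolute constants $c,C>0$ such that, for every odd $D\ge3$, the model $y=H_D(z)$ satisfies
\[
\Sp\le Ce^{-D/4}\qquad\text{and}\qquad \So\ge cD^{-7/2}.
\]
\end{theorem}

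Hence, for $\alpha_1<1/2$, a limiting value $R_N\ge1/2$ requires $n/d\ge e^{D/4}/C$, whatever the activation and the number of outliers. For $\alpha_1=1/2$ and $\sigma=\sigma_\circ$, it is reached once $n/d\ge D^{7/2}/c$. We have not optimized either exponent.

Finally, the jump is not special to $\sigma_\circ$. Define $K(r):=\E f(h+rf(h))$.

\begin{proposition}\label{prop:generic}
Assume the conditions of Section~\ref{sec:cond}, and suppose that $f$ and $f'$ are bounded. Suppose that the even part of $K$ is not constant, and that either $g$ is odd or the odd part of $K$ is not zero. Then $\Sc\to\So$ as $\phi\to\infty$. In particular, if $g$ is not even and $D\neq4$, then $\Sc>\Sp$ for all sufficiently large $\phi$.
\end{proposition}

\begin{example}\label{ex:tanh}
Let $\sigma=\tanh$ and $g=H_3$. Then $K(0)>0$, and $K(r)\to0$ as $|r|\to\infty$ by dominated convergence, so Proposition~\ref{prop:generic} applies. For each large $\phi$, the overlap at $\alpha_1=1/2$ exceeds the overlaps at all $\alpha_1<1/2$ by a fixed positive amount.
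\end{example}

\section{Conclusion}

Below the critical step-size, the outliers created by two gradient steps see the label only through its powers. These powers generally fail to span the posterior mean, so no number of outliers reaches the overlap available at the critical step-size. Our results concern the outlier subspace, and they do not bound every estimator computable from $\bW_2$. They take $N\to\infty$ with the link fixed and give no rate of convergence. We leave open whether $\tanh$ has a jump at every sampling ratio, and where between the scales $N^{1/2-\kappa}$ and $\sqrt N$ the ceiling is first exceeded.

\appendix

\section{Useful Lemmas}

We write $U\prec\lambda$, or $U=O_\prec(\lambda)$, if $\|U\|_{L^p}\le C_{p,\kappa}N^\kappa\lambda$ for all $p\ge1$ and $\kappa>0$, uniformly in any indices. This relation is compatible with sums, products, conditional expectations, and maxima over polynomially many indices. If $U\prec1$, $U-U'\prec\lambda\le1$, and $F$ has a polynomially bounded gradient, then $F(U)\prec1$ and $F(U)-F(U')\prec\lambda$. An average of $n$ i.i.d.\ centered variables with all moments bounded is $\prec N^{-1/2}$. If $\bx$ is standard Gaussian and independent of $\bu$, then $\|\bu\|\prec\lambda$ implies $\bx^\top\bu\prec\lambda$.

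We use three standard facts.
\begin{itemize}
\item[(F1)] With probability at least $1-2e^{-s^2}$, all singular values of a standard Gaussian $d\times k$ matrix lie within $C(\sqrt k+s)$ of $\sqrt d$ \cite[Theorem 4.6.1]{ver}. In particular, $\|\bX\|_\op/\sqrt N$ has bounded moments.
\item[(F2)] For standard Gaussian $\bx$ and $J\in C^1$, we have $\E|J(\bx)-\E J|^p\le C_p\,\E\|\nabla J(\bx)\|^p$ \cite{pisier}.
\item[(F3)] If $\mathbf Z\in\R^{N\times d}$ has independent centered rows $\bu_i$, then \cite[Theorem I]{tropp} gives
\[
\E\|\mathbf Z\|_\op^2\le C\log^2(N+d)\Big(\Big\|\sum_i\Cov\bu_i\Big\|_\op+\E\max_i\|\bu_i\|^2\Big).
\]
\end{itemize}

The first lemma uses Gaussian conditioning, in the manner of \cite{BM}.

\begin{lemma}\label{lem:geom}
On an enlarged probability space there is $\bG\in\R^n$, with i.i.d.\ $\normal(0,\phi\E y^2)$ entries and independent of $(\bz,\by,\ba_0)$, such that the following hold.
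\begin{itemize}
\item[(a)] $\bx_j^\top\bhat_1-\phi y_j-G_j\prec N^{-1/2}$.
\item[(b)] Let $\mathcal S\subset\R^n$ be a subspace of dimension $o_\PP(n)$. Suppose that either (i) $\mathcal S$ is a function of $(\by,\ba_0)$, or (ii) $\mathcal S$ is a function of $(\by,\bG,\ba_0)$ and contains $\by$. Then, with probability tending to one, $\|\bX^\top\bu\|\ge c\sqrt n\|\bu\|$ for all $\bu\in\mathcal S$. Moreover,
\[
\|\bPi_{\bX^\top\mathcal S}\bstar\|^2=\rho\big(\|\bPi_{\mathcal S}\bz\|^2/n\big)+o_\PP(1).
\]
\item[(c)] Let $\mathcal F$ be a fixed finite-dimensional space of square-integrable functions of $(y,G)$ that either contains $y$ or does not involve $G$. Then, with probability tending to one, $\|\bhat[F]\|\ge c\|F\|_{L^2}$ for all $F\in\mathcal F$. Moreover, $\|\bPi_{\bhat[\mathcal F]}\bstar\|^2\to_\PP\rho(S(\mathcal F))$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\bX=\bz\bstar^\top+\tilde\bX$. The rows of $\tilde\bX$ are standard Gaussian on $\bstar^\perp$ and independent of $(\bz,\by)$. Let bars denote normalization to unit length, and put $\bgam=\tilde\bX^\top\bar\by$. Resampling the component of $\tilde\bX$ along $\bar\by$ gives a copy $\bX'$ of $\tilde\bX$, independent of $(\bz,\by,\bgam,\ba_0)$, with
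\[
\tilde\bX=\bar\by\bgam^\top+(\mathbf I-\bar\by\bar\by^\top)\bX'.
\]
Decompose $\bX'=\bxi\bar\bgam^\top+\bX''$ with $\bxi=\bX'\bar\bgam$. Then $\bxi\sim\normal(0,\mathbf I_n)$ is independent of $(\bz,\by,\bgam,\ba_0)$. Given all of these and $\bxi$, the rows of $\bX''$ are independent standard Gaussians on $\{\bstar,\bgam\}^\perp$. Set $\bG=(\phi\E y^2)^{1/2}\bxi$.

(a) We have
\[
\bX\bhat_1=\frac{\bz^\top\by}{n}\bz+\frac{\|\bgam\|^2}{n}\by+\frac{\|\bgam\|\|\by\|}{n}\bxi-\frac{\|\bgam\|\,\bar\by^\top\bxi}{n}\by .
\]
Since $\E[zy]=0$, the four coefficients equal $0$, $\phi$, $(\phi\E y^2)^{1/2}$ and $0$, up to $O_\prec(N^{-1/2})$.

(b) In case (i), $\bX^\top\bu=(\bz^\top\bu)\bstar+\tilde\bX^\top\bu$ is an orthogonal sum. By (F1), $\|\tilde\bX^\top\bu\|^2=(1+o_\PP(1))d\|\bu\|^2$ uniformly on $\mathcal S$. Both claims follow, because
\[
\|\bPi_{\bX^\top\mathcal S}\bstar\|^2=\max_{\bu\in\mathcal S\setminus\{0\}}\frac{(\bz^\top\bu)^2}{(\bz^\top\bu)^2+\|\tilde\bX^\top\bu\|^2}.
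\]
In case (ii), write $\bu=\bu_\perp+\theta\bar\by$ with $\bu_\perp\in\mathcal S_\perp:=\mathcal S\cap\by^\perp$. We have the orthogonal sum
\[
\bX^\top\bu=(\bz^\top\bu)\bstar+\big(\bxi^\top\bu_\perp+\theta\|\bgam\|\big)\bar\bgam+\bX''^\top\bu_\perp .
\]
By (F1), $\|\bX''^\top\bu_\perp\|^2=(1+o_\PP(1))d\|\bu_\perp\|^2$ uniformly. Since $\|\bxi\|\asymp\|\bgam\|\asymp\sqrt n$, the last two terms give the lower bound. Replacing $\bz^\top\bu$ by $\bz^\top\bu_\perp$ changes the map by $|\bz^\top\bar\by|=O_\PP(1)$ in norm. By the lower bound, this changes the projection onto its range by $o_\PP(1)$. The new range is the orthogonal sum of $\R\bar\bgam$ and $\{(\bz^\top\bu_\perp)\bstar+\bX''^\top\bu_\perp\}$. The computation of case (i) now applies to $\mathcal S_\perp$, and $\|\bPi_{\mathcal S}\bz\|^2-\|\bPi_{\mathcal S_\perp}\bz\|^2=O_\PP(1)$.

(c) Apply (b) to $\mathcal S=\{(F(y_j,G_j))_j:F\in\mathcal F\}$, and use the law of large numbers for a basis of $\mathcal F$.
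\end{proof}

From now on $\mu$ is the law of $y$. It has a density, which we denote by $\mu'$.

\begin{lemma}\label{lem:mellin}
Let $K:\R\to\R$ be bounded and Lipschitz. Let $\chi\in L^2(\mu)$ and $d\nu=y\chi(y)\,d\mu$, and suppose that $\int K(ty)\,d\nu(y)=0$ for all $t\in\R$. If the even part of $K$ is not constant, the even part of $\nu$ vanishes. If the odd part of $K$ is not zero, the odd part of $\nu$ vanishes.
\end{lemma}

\begin{proof}
Let $k(r)=\frac12(K(r)+K(-r))-K(0)$. Using the hypothesis at $t$, $-t$ and $0$ gives $\int k(t|y|)\,d\nu=0$. Also $|k(r)|\le C\min(r,1)$ for $r>0$. For $0<\operatorname{Re}s<1$, Fubini's theorem yields
\[
0=\int_0^\infty t^{-s-1}\int k(t|y|)\,d\nu\,dt=\Big(\int_0^\infty r^{-s-1}k(r)\,dr\Big)\Big(\int|y|^s\,d\nu\Big).
\]
Both factors are holomorphic in this strip. If $k\not\equiv0$, the first is not identically zero, by uniqueness of the Mellin transform. Hence the second vanishes identically. By the same uniqueness, and since $\nu$ has no atom at $0$, the image of $\nu$ under $y\mapsto|y|$ is zero. For the odd part, repeat the argument with $k(r)=\frac12(K(r)-K(-r))$ and the measure $\operatorname{sign}(y)\,d\nu$.
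\end{proof}

The last lemma is a quantitative form of Krein's argument.

\begin{lemma}\label{lem:krein}
Let $0<\theta<1$ and $A,B\ge0$. If a polynomial $p$ satisfies $\int_\R|p(x)|^2(1+x^2)^{-B/2}e^{-A|x|^\theta}dx\le1$, then for all $r>0$ and all complex $\zeta$ with $|\zeta|\le r$,
\[
|p(\zeta)|^2\le\frac{(1+2r)^B}{r}\exp\Big(\frac{A(2r)^\theta}{\cos(\pi\theta/2)}\Big).
\]
\end{lemma}

\begin{proof}
Let $\operatorname{Im}w>0$, and let $\pi_w$ be the Poisson kernel of the upper half-plane at $w$. It is a probability density bounded by $1/(\pi\operatorname{Im}w)$. Factoring $p$ shows that $\log|p(w)|^2\le\int\log|p|^2\,\pi_w$. Put $\omega(x)=B\log|x+i|+A|x|^\theta$. By Jensen's inequality,
\[
\log|p(w)|^2\le\log\int|p|^2e^{-\omega}\pi_w+\int\omega\,\pi_w
\le-\log(\pi\operatorname{Im}w)+B\log|w+i|+\frac{A\operatorname{Re}(-iw)^\theta}{\cos(\pi\theta/2)} .
\]
The reflected bound holds in the lower half-plane. Average over the circle $|w-\zeta|=r$, on which $|w|\le2r$, and use that $\log|p|$ is subharmonic. By Jensen's formula, the mean of $\log|\operatorname{Im}w|$ on this circle is at least $\log(r/2)$. This gives the claim.
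\end{proof}

\section{Proof of Theorem~\ref{thm:W2}}

\begin{proof}
Define
\[
\br(\bw)=\frac1n\sum_{l=1}^ny_lf(\bx_l^\top\bw)\bx_l,\qquad \br_t(\bw)=\br\big(\bw+t\,\br(\bw)\big).
\]
If $\bw_i$ is the $i$-th row of $\bW_0$, then the $i$-th row of $\bW_2$ is $\bw_i+\eta_1a_i\br_0(\bw_i)+\eta_2a_i\br_{\eta_1a_i}(\bw_i)$. We have $\max_i|a_i|\prec N^{-1/2}$ and $\Psi_0=c_1$. It therefore suffices to prove the following, for $t_i=\eta a_i$ with $\eta\in\{0,\eta_1\}$:
\begin{equation}\label{eq:goal}
\text{the matrix with rows }\ \br_{t_i}(\bw_i)-\bhat[y\Psi_{t_i}]\ \text{ has operator norm }\tilde O_\PP(1).
\end{equation}
Below, $t$ is one of the $t_i$, so $t\prec1$ and $t$ is independent of the data. The vector $\bw\sim\normal(0,\mathbf I_d/d)$ is independent of everything else, and $\E_\bw$ integrates over $\bw$ only. A superscript $(j)$ removes the $j$-th sample from a sum.

\paragraph{Fluctuations.}
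We have $\bx_l^\top\bw\prec1$, and hence $\|\br(\bw)\|\prec1$ and $\|\br^{(j)}(\bw)\|\prec1$. Since $\br^{(j)}(\bw)$ is independent of $\bx_j$,
\begin{equation}\label{eq:loo}
\bx_j^\top\br(\bw)=\frac{\|\bx_j\|^2}{n}y_jf(\bx_j^\top\bw)+\bx_j^\top\br^{(j)}(\bw)\prec1 .
\end{equation}
Thus all preactivations are $\prec1$, both at $\bw$ and at $\bw+t\br(\bw)$. The Jacobian of $\br$ at a point $\bu$ is $n^{-1}\bX^\top\operatorname{diag}(y_lf'(\bx_l^\top\bu))\bX$. By the chain rule, $\|\br_t(\bw)\|\prec1$ and $\|\nabla\br_t(\bw)\|_\op\prec1$. The same bounds hold for $\br^{(j)}$. Applying (F2) to linear functionals of these vectors gives
\begin{equation}\label{eq:cov}
\|\Cov_\bw\br_t(\bw)\|_\op\prec N^{-1},\qquad\|\Cov_\bw\br^{(j)}(\bw)\|_\op\prec N^{-1}.
\end{equation}
Given the data and $\ba_0$, the vectors $\br_{t_i}(\bw_i)-\E_\bw\br_{t_i}(\bw)$ are independent and centered. By (F3), the matrix with these rows has operator norm $\tilde O_\PP(1)$.

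\paragraph{Reduction to a Scalar Estimate.}
We have $\E_\bw\br_t(\bw)=n^{-1}\sum_jy_j\psi_j(t)\bx_j$, where $\psi_j(t)=\E_\bw f(\bx_j^\top\bw+t\bx_j^\top\br(\bw))$. We will show that
\begin{equation}\label{eq:scalar}
\psi_j(t)-\Psi_t(y_j,G_j)\prec N^{-1/2}.
\end{equation}
The $N\times n$ matrix of these errors then has Frobenius norm $\prec\sqrt N$. It is multiplied by $n^{-1}\operatorname{diag}(\by)\bX$, whose operator norm is $\prec N^{-1/2}$. Together with the previous paragraph, this proves \eqref{eq:goal}.

\paragraph{Leaving One Sample Out.}
Fix $j$. Put $u_j=\bx_j^\top\bhat_1^{(j)}$ and $\be(\bw)=\br^{(j)}(\bw)-\E_\bw\br^{(j)}(\bw)$. Since $\|\bx_l\|/\sqrt d=1+O_\prec(N^{-1/2})$, we have $\E_\bw f(\bx_l^\top\bw)=c_1+O_\prec(N^{-1/2})$. Hence the vector $\E_\bw\br^{(j)}-c_1\bhat_1^{(j)}$ has norm $\prec N^{-1/2}$, and it is independent of $\bx_j$. With \eqref{eq:loo}, this gives
\begin{equation}\label{eq:J}
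\psi_j(t)=J(\bx_j)+O_\prec(N^{-1/2}),\qquad J(\bx):=\E_\bw\Theta\big(\bx^\top\bw,\bx^\top\be(\bw)\big),
\end{equation}
where $\Theta(h,\zeta):=f(h+t[\phi y_jf(h)+c_1u_j+\zeta])$. In the definition of $J$, the parameters $y_j$ and $u_j$ are held fixed.

Let $\mathbf Q$ be the $2\times2$ Gram matrix of $\bw$ and $\be(\bw)$, and let $\mathbf Q_0=\operatorname{diag}(1,v^2\phi\E y^2)$. We claim that
\begin{equation}\label{eq:gram}
\|\mathbf Q-\mathbf Q_0\|_\op\prec N^{-1/2}.
\end{equation}
Let $\bw^\circ$ be the normalized projection of $\bw$ onto $\bstar^\perp$. Given $\bw$, the variables $h_l=\bx_l^\top\bw^\circ$ are standard Gaussian and independent of $(\bz,\by)$. Also $h_l-\bx_l^\top\bw\prec N^{-1/2}$. Therefore $\|\be(\bw)-\be^\circ\|\prec N^{-1/2}$, where
\[
\be^\circ=\frac1n\sum_{l\ne j}y_l\big(f(h_l)-c_1\big)\bx_l .
\]
The components of $\be^\circ$ along $\bstar$ and $\bw^\circ$ are averages of i.i.d.\ variables. These are centered because $\E[f(h)-c_1]=0$ and $\E y=0$, respectively. Given $\bw$ and $(y_l,h_l)_l$, the other $d-2$ components are independent centered Gaussians with variance $n^{-2}\sum_{l\ne j}y_l^2(f(h_l)-c_1)^2$. Thus $\bw^\top\be^\circ\prec N^{-1/2}$ and $\|\be^\circ\|^2-v^2\phi\E y^2\prec N^{-1/2}$. Since also $\|\bw\|^2-1\prec N^{-1/2}$, \eqref{eq:gram} follows.

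\paragraph{Gaussian Approximation.}
This step is a quantitative version of the projection principle of \cite{DF}. Let $\bx'$ be obtained from $\bx_j$ by resampling its component in $\spn\{\bstar,\bhat_1^{(j)}\}$. Then $\bx'$ is standard Gaussian, and is independent of $t$, $y_j$, $u_j$ and the other samples jointly. In particular it is independent of the function $J$. Also $\|\bx_j-\bx'\|\prec1$, so by \eqref{eq:cov},
\[
\E_\bw\Big[\big((\bx_j-\bx')^\top\bw\big)^2+\big((\bx_j-\bx')^\top\be(\bw)\big)^2\Big]\prec N^{-1}.
\]
The arguments of $\Theta$ are $\prec1$ at both $\bx_j$ and $\bx'$. The mean value theorem and the Cauchy--Schwarz inequality give $J(\bx_j)-J(\bx')\prec N^{-1/2}$.

Next, $\nabla J(\bx')=\E_\bw[\partial_1\Theta\cdot\bw+\partial_2\Theta\cdot\be(\bw)]$. Testing against unit vectors and using Cauchy--Schwarz again,
\[
\|\nabla J(\bx')\|^2\le\E_\bw\|\nabla\Theta\|^2\cdot\big(d^{-1}+\|\Cov_\bw\be(\bw)\|_\op\big)\prec N^{-1}.
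\]
Applying (F2) conditionally gives $J(\bx')-\E_{\bx'}J(\bx')\prec N^{-1/2}$.

For fixed $\bw$, the pair $(\bx'^\top\bw,\bx'^\top\be(\bw))$ has law $\normal(0,\mathbf Q)$ under $\E_{\bx'}$. Since $\mathbf Q_0$ is positive definite, $\|\mathbf Q^{1/2}-\mathbf Q_0^{1/2}\|_\op\le C\|\mathbf Q-\mathbf Q_0\|_\op$. By \eqref{eq:gram},
\[
\E_{\bx'}J(\bx')=\E_{h,G'}\Theta(h,vG')+O_\prec(N^{-1/2})=\Psi_t(y_j,u_j)+O_\prec(N^{-1/2}).
\]
Finally, $u_j=\bx_j^\top\bhat_1-\|\bx_j\|^2y_j/n=G_j+O_\prec(N^{-1/2})$ by Lemma~\ref{lem:geom}(a). Combining these estimates with \eqref{eq:J} proves \eqref{eq:scalar}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sub}}

\begin{proof}
Put $\epsilon=\eta_1/\sqrt N$ and $\mathbf b=\sqrt N\ba_0$.

\paragraph{The Limit.}
By Taylor's theorem,
\[
\Psi_{\eta_1a_i}(y_j,G_j)=\sum_{k=0}^\Lambda(\epsilon b_i)^kP_k(y_j,G_j)+O_\prec(\epsilon^{\Lambda+1}).
\]
Bounding the matrix of remainders in Frobenius norm shows that it contributes $\tilde O_\PP(\eta_2\epsilon^{\Lambda+1})$ to $\|\mathbf T\|_\op$. Theorem~\ref{thm:W2} then gives
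\[
\big\|\bW_2-\bW_0-\mathbf B\boldsymbol\Sigma\mathbf V^\top\big\|_\op=\tilde O_\PP\Big(\eta_2\epsilon^{\Lambda+1}+\frac{\eta_1+\eta_2}{\sqrt N}\Big).
\]
Here $\mathbf B$ and $\mathbf V$ have columns $N^{-1/2}\mathbf b^{\odot(k+1)}$ and $\bhat[yP_k]$ for $0\le k\le\Lambda$, and
\[
\boldsymbol\Sigma=\operatorname{diag}\big(\eta_1+\eta_2,\ \eta_2\epsilon,\ \dots,\ \eta_2\epsilon^\Lambda\big).
\]
By the choice of $\Lambda$, there is $\kappa>0$ such that, with probability tending to one, the diagonal entries of $\boldsymbol\Sigma$ exceed $N^{\delta+\kappa}$ and $\|\bW_2-\mathbf B\boldsymbol\Sigma\mathbf V^\top\|_\op\le N^{\delta-\kappa}$.

The matrix $\mathbf B^\top\mathbf B$ converges to the positive definite matrix $(\E h^{k+l+2})_{k,l}$. The space $\mathcal F_\Lambda$ contains $y$ if $c_1\ne0$, and does not involve $G$ if $c_1=0$, so Lemma~\ref{lem:geom}(c) applies. The matrix $\mathbf V$ is a fixed surjection $\R^{\Lambda+1}\to\mathcal F_\Lambda$ followed by the map $F\mapsto\bhat[F]$. Its nonzero singular values are therefore bounded below.

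It follows that $\mathbf B\boldsymbol\Sigma\mathbf V^\top$ has row space $\bhat[\mathcal F_\Lambda]$, and that its nonzero singular values exceed $cN^{\delta+\kappa}$. By Weyl's inequality and Wedin's $\sin\Theta$ theorem,
\[
\|\bPi_{\mathcal V}-\bPi_{\bhat[\mathcal F_\Lambda]}\|_\op\to_\PP0 .
\]
Lemma~\ref{lem:geom}(c) now gives the limit of $R_N$. If $\sigma$ is a polynomial and $\alpha_1=1/2$, the Taylor expansion with $\Lambda=\deg\sigma-1$ is exact and $\epsilon\asymp1$, so the same argument applies.

\paragraph{The Upper Bound.}
For $F\in\mathcal F_\Lambda$, the function $\bar F(y)=\E_GF(y,G)$ is a polynomial vanishing at $0$. Since $G$ is independent of $(z,y)$, we have $\E[zF]=\E[z\bar F]$ and $\E\bar F^2\le\E F^2$. Hence $S(\mathcal F_\Lambda)\le\Sp$.

\paragraph{Sharpness.}
Fix $L\ge1$ and choose $\alpha_1<1/2$ with $\Lambda\ge L$. Take $f=\lambda+H_1+\dots+H_{L+1}$, so that $c_1=\lambda$. For $\lambda\neq0$, the space $\mathcal F_\Lambda$ contains $y,yP_1,\dots,yP_L$. The coefficients of these polynomials are continuous in $\lambda$.

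At $\lambda=0$ and for $1\le k\le L$, the polynomial $P_k$ depends only on $y$, and its coefficient of $y^k$ is $\phi^k\E[f^{(k)}f^k]/k!$. We claim that this is positive. Expectations of products of Hermite polynomials are nonnegative. The expansion of $\E[f^{(k)}f^k]$ into such expectations has positive coefficients, and it includes both $\E h^k$ and $\E h^{k+1}$, one of which is positive.

Thus, as $\lambda\to0$, the functions $y,yP_1,\dots,yP_L$ converge in $L^2$ to a basis of $\spn\{y,\dots,y^{L+1}\}$. Consequently
\[
\liminf_{\lambda\to0}S(\mathcal F_\Lambda)\ge S\big(\spn\{y,\dots,y^{L+1}\}\big),
\]
and the right side increases to $\Sp$ as $L\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:crit}}

\begin{proof}
Put $t_i=\eta_1a_i$. By Theorem~\ref{thm:W2},
\begin{equation}\label{eq:M}
\|\bW_2-\bM\bX\|_\op=\tilde O_\PP(1),\qquad M_{ij}:=\frac{a_iy_j}{n}\big(c_1\eta_1+\eta_2\Psi_{t_i}(y_j,G_j)\big).
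\end{equation}

\paragraph{Upper Bound.}
Since $M_{ij}\prec N^{-1}$, the Frobenius norm of $\bM$ is $\prec1$. Let $\bM'$ be the part of its singular value decomposition with singular values above $N^{(\delta-1)/2}$. Then $\operatorname{rank}\bM'\prec N^{1-\delta}$ and $\|\bW_2-\bM'\bX\|_\op=O_\PP(N^{\delta/2})$. Let $\mathcal S$ be spanned by $\by$ and the rows of $\bM'$. It satisfies case (ii) of Lemma~\ref{lem:geom}(b).

Every unit vector in $\mathcal V$ has the form $\bW_2^\top\bq$ with $\|\bq\|\le N^{-\delta}$. It therefore lies within $O_\PP(N^{-\delta/2})$ of $\bX^\top\mathcal S$. Hence
\[
R_N\le\rho\big(\|\bPi_{\mathcal S}\bz\|^2/n\big)+o_\PP(1).
\]
Given $(\by,\bG,\ba_0)$, the $z_j$ are independent with means $m(y_j)$. Thus
\[
\E\Big[\|\bPi_{\mathcal S}(\bz-m(\by))\|^2\,\Big|\,\by,\bG,\ba_0\Big]\le\dim\mathcal S\cdot\max_j\E[z_j^2\mid y_j]=o_\PP(n).
\]
Since $\|m(\by)\|^2/n\to_\PP\So$, the upper bound follows.

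\paragraph{Lower Bound.}
Fix $t\in\R$. Put $\kappa=1/\log N$ and $I=\{i:\kappa\le|t_i-t|\le2\kappa\}$. The $t_i$ are i.i.d.\ centered Gaussians with variance of order one, so $|I|\ge c\kappa N$ with probability tending to one. For large $N$, every $i\in I$ has $|a_i|\ge\kappa/\eta_1$. The vector $\bq$ with entries $q_i=\mathbf 1_{i\in I}/(a_i|I|)$ therefore satisfies $\|\bq\|^2=O_\PP(\log^3N)$.

For $s$ near $t$, the derivative $\partial_s\Psi_s$ is bounded by a fixed polynomial in $(|y|,|G|)$. Hence \eqref{eq:M} gives
\[
\bW_2^\top\bq=\eta_1\bhat[y\Psi_0]+\eta_2\bhat[y\Psi_t]+o_\PP(\eta_2)
\]
in Euclidean norm. On the other hand, $\|\bPi_{\mathcal V^\perp}\bW_2^\top\bq\|\le N^\delta\|\bq\|=o_\PP(\eta_2)$. Taking $t=0$ yields $(\eta_1+\eta_2)\|\bPi_{\mathcal V^\perp}\bhat[y\Psi_0]\|=o_\PP(\eta_2)$. Substituting this back gives $\|\bPi_{\mathcal V^\perp}\bhat[y\Psi_t]\|\to_\PP0$ for every fixed $t$.

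Let $\mathcal F$ be spanned by finitely many of the functions $y\Psi_t$, including $y\Psi_0=c_1y$. Lemma~\ref{lem:geom}(c) applies to $\mathcal F$. It shows that all unit vectors in $\bhat[\mathcal F]$ are within $o_\PP(1)$ of $\mathcal V$, and so $R_N\ge\rho(S(\mathcal F))-o_\PP(1)$. The supremum of $S(\mathcal F)$ over such spaces is $\Sc$.

\paragraph{The Activation $\sigma_\circ$.}
Put $q=e^{-1/2}$ and $\ell(x)=\cos x-\sin x$. Then $f=\ell-q$ and $c_1=0$. Averaging over $G'$ in \eqref{eq:Psi} gives
\[
\Psi_t(y)=e^{-t^2s^2/2}\big(K(t\phi y)+q\big)-q,\qquad s^2=v^2\phi\,\E y^2>0 .
\]
Suppose that $\chi\in L^2(\mu)$ is orthogonal to every $y\Psi_t$, and let $d\nu=y\chi\,d\mu$. Letting $t\to\infty$ gives $\nu(\R)=0$. It follows that $\int K(ty)\,d\nu=0$ for all $t$.

We have $\E\ell=q$, $\E\ell^2=1$, $\E\ell^3=(3q-q^9)/2$, $\E\ell'=-q$ and $\E[\ell\ell']=-q^4$. Therefore
\[
K'(0)=\E[f'f]=q^2-q^4>0,\qquad K''(0)=-\E[\ell(\ell-q)^2]=q\Big(\frac12-q^2+\frac{q^8}{2}\Big)>0 .
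\]
By Lemma~\ref{lem:mellin}, $\nu=0$, and so $\chi=0$. The functions $y\Psi_t$ thus span a dense subspace of $L^2(\mu)$, and $\Sc=\So$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dich}}

\begin{proof}
Replacing $y$ by $-y$, we may assume that the leading coefficient of $g$ is positive. Let $\mathcal P$ be the closure in $L^2(\mu)$ of the polynomials that vanish at $0$. Then $\Sp$ is the squared norm of the projection of $m$ onto $\mathcal P$. Hence $\Sp=\So$ if and only if $m\in\mathcal P$.

\paragraph{When the Posterior Mean Vanishes.}
If $g$ is even, then $m=0$ by symmetry. The converse is known \cite{lee}; here is a short proof. If $m=0$, then $\E[ze^{itg(z)}]=e^{\sigma_\varepsilon^2t^2/2}\,\E[m(y)e^{ity}]=0$ for all $t$. Hence $\E[z\mathbf 1\{g(z)>s\}]=0$ for all $s$. For large $s$ and odd $D$, the set $\{g>s\}$ is a half-line, which is a contradiction. For large $s$ and even $D$, it is $(-\infty,z_-)\cup(z_+,\infty)$, and we get $\varphi(z_+)=\varphi(z_-)$. So $g(-z_+)=g(z_+)$ for all large $z_+$, and $g$ is even.

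\paragraph{Case of $D\in\{1,2,4\}$.}
We show that $\mathcal P=L^2(\mu)$. Let $\chi\perp\mathcal P$ and $d\nu=y\chi\,d\mu$, so that all moments of $\nu$ vanish. Write $y_\pm$ for the positive and negative parts of $y$. Since $D\le4$, we have $\E e^{c\sqrt{y_+}}<\infty$ for some $c>0$. Since $g$ is linear or bounded below, $\E e^{sy_-}<\infty$ for all $s$. By Cauchy--Schwarz, $|\nu|$ has the same two properties, with a smaller $c$.

It follows that $\Gamma(t)=\int\cos(t\sqrt y)\,d\nu(y)$ is holomorphic in the strip $|\operatorname{Im}t|<c$. Its Taylor coefficients at $0$ are multiples of the moments of $\nu$, so $\Gamma\equiv0$. Averaging over $t\sim\normal(0,2s)$ gives $\int e^{-sy}\,d\nu=0$ for all $s>0$; the bound on the left tail justifies Fubini's theorem. By uniqueness of the Laplace transform, $\nu=0$, and so $\chi=0$.

\paragraph{Case of $D=3$ or $D\ge5$.}
We first show that, for almost every $y\in g(\R)$,
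\begin{equation}\label{eq:dens}
\mu'(y)\ge c\,e^{-C|y|^{2/D}},\qquad|m(y)|\le C(1+|y|)^{1/D}.
\end{equation}
Every real solution $z_0$ of $g(z_0)=y$ satisfies $|z_0|\le C(1+|y|)^{1/D}$. If $\sigma_\varepsilon=0$, then $\mu'(y)\ge\varphi(z_0)/|g'(z_0)|$ and $m(y)$ is an average of such solutions. This proves \eqref{eq:dens} in the noiseless case.

If $\sigma_\varepsilon>0$, note that $|g-y|\le1$ on an interval of length $c(1+|z_0|)^{1-D}$ around $z_0$. This gives the first bound. The noise density is bounded, so for every $r>0$,
\[
|m(y)|\le r+\frac{C\,\E[|z|\mathbf 1\{|z|>r\}]}{\mu'(y)}\le r+\frac{Ce^{-r^2/2}}{\mu'(y)} .
\]
Taking $r$ to be a large multiple of $(1+|y|)^{1/D}$ gives the second bound.

Now suppose that polynomials $p_k$ converge to $m$ in $L^2(\mu)$. Passing to a subsequence, they also converge almost everywhere on $g(\R)$.
\begin{itemize}
\item If $D$ is odd, then $g(\R)=\R$. Apply Lemma~\ref{lem:krein} to a fixed multiple of $p_k$, with $\theta=2/D$ and $B=0$. By Montel's theorem, a subsequence converges to an entire function $F$ of order less than one, and $F=m$ almost everywhere on $\R$.
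\item If $D$ is even, then $D\ge6$ and $g(\R)=[y_0,\infty)$. Substitute $y=y_0+x^2$, and apply the lemma to a fixed multiple of $xp_k(y_0+x^2)$, with $\theta=4/D$ and $B=1$. Dividing a subsequential limit by $x$ gives an entire function $F$ of order less than one, with $F(x)=m(y_0+x^2)$ almost everywhere on $\R$.
\end{itemize}
In both cases, \eqref{eq:dens} gives $|F(x)|\le C(1+|x|)^{1/3}$ on $\R$. The entire function $(F(\zeta)-F(0))/\zeta$ has order less than one and tends to zero along the real line. By the Phragm\'en--Lindel\"of principle it is bounded in both half-planes, so it is zero by Liouville's theorem.

Thus $m$ is constant almost everywhere on $g(\R)$. If $\sigma_\varepsilon=0$, this set carries $\mu$. If $\sigma_\varepsilon>0$, then $m$ is real-analytic and hence constant on $\R$. In both cases $m=\E z=0$, so $g$ is even. Therefore $m\notin\mathcal P$ whenever $g$ is not even.
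\end{proof}

\section{Proof of Theorem~\ref{thm:herm}}

\begin{proof}
Since $\Sp\le1$ and $\So>0$, we may assume that $D$ is large. Neither constant changes when $y$ is rescaled, so we take $y=\bar H(z)$ with $\bar H=H_D/\sqrt{D!}$. All constants in this proof are absolute.

We use the equation $H_D''-zH_D'+DH_D=0$, the fact that all zeros of $H_D$ lie in $(-2\sqrt D,2\sqrt D)$, and Sonine's method of monotone energies \cite{szego}. We also use the inequality $|H_k(z)|\le\sqrt{k!}\,e^{z^2/4}$ \cite{indritz}.

\paragraph{The Density of the Label.}
Since $|\bar H'(z)|\le\sqrt De^{z^2/4}$, every solution of $\bar H(z)=y$ gives
\begin{equation}\label{eq:hd1}
\mu'(y)\ge(2\pi D)^{-1/2}e^{-3z^2/4}.
\end{equation}
We therefore look for small solutions. The function $\psi=\bar He^{-z^2/4}$ solves $\psi''+Q\psi=0$ with $Q=D+\frac12-\frac{z^2}{4}$. On $[0,\sqrt D]$ we have $Q\ge3D/4$, and $\psi^2+\psi'^2/Q$ has derivative $-Q'\psi'^2/Q^2\ge0$. Also $\psi'(0)^2=D!!/(D-1)!!\ge c\sqrt D$. Hence $\psi^2\ge cD^{-1/2}$ at every critical point of $\psi$ in $[0,\sqrt D]$.

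Let $1\le r\le\sqrt D$. By Sturm comparison, the interval $[r-9/\sqrt D,r]$ contains two zeros of $\psi$, and so it contains a critical point. At that point $z^2\ge r^2-18$. Thus
\[
\max_{[0,r]}|\bar H|\ge c\,D^{-1/4}e^{r^2/4}.
\]
Put $Y_1=e^{D/5}$. Since $\bar H$ is odd, every $y$ with $|y|\le Y_1$ has a preimage $z$ with $e^{z^2/4}\le CD^{1/4}(1+|y|)$.

For $z\ge2\sqrt D$, the location of the zeros gives $\bar H(z)\ge(z^2/D-4)^{D/2}$. So every $y$ with $|y|\ge Y_1$ has a preimage with
\[
z^2\le D\big(4+|y|^{2/D}\big)\le6D\,(|y|/Y_1)^{1/2}.
\]
Substituting both bounds in \eqref{eq:hd1}, we obtain for almost every $y$
\begin{equation}\label{eq:hd2}
\mu'(y)\ge c\,D^{-5/4}(1+y^2)^{-3/2}\exp\big(-5D\,Y_1^{-1/2}|y|^{1/2}\big).
\end{equation}

\paragraph{Upper Bound on $\Sp$.}
Let $p$ be a polynomial with $p(0)=0$ and $\E p(y)^2=1$, and put $Y=e^{D/6}$. By \eqref{eq:hd2}, Lemma~\ref{lem:krein} applies to $cD^{-5/8}p$ with $\theta=1/2$, $B=3$, $A=5DY_1^{-1/2}$ and $r=2Y$. The exponential factor is bounded, because $D(Y/Y_1)^{1/2}=De^{-D/60}$. Hence $|p(\zeta)|\le CD^{5/8}Y$ for $|\zeta|\le2Y$.

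Let $\tilde p(y)=p(y)-p'(0)y$. Cauchy's estimates give $|p'(0)|\le CD^{5/8}$, and
\[
\|\tilde p\|_{L^2(\mu)}\le CD^{5/8},\qquad|\tilde p(y)|\le CD^{5/8}y^2/Y\quad\text{for }|y|\le Y .
\]
We have $\E[zy]=0$, $\E y^2=1$ and $\E[z^2y^2]=2D+1$. Splitting according to whether $|y|\le Y$, and using Cauchy--Schwarz,
\[
|\E[zp(y)]|=|\E[z\tilde p(y)]|\le\frac{CD^{5/8}}{Y}\,\E\big[|z|y^2\big]+\frac1Y\,\E\big[|zy|\,|\tilde p(y)|\big]\le\frac{CD^{9/8}}{Y}.
\]
Therefore $\Sp\le CD^{9/4}e^{-D/3}\le Ce^{-D/4}$.

\paragraph{Lower Bound on $\So$.}
We test against the indicator of a thin band of labels next to the first critical value of $H_D$. Let $U(x)$ be the multiple of $H_D(x/\sqrt D)$ with $U'(0)=1$. It solves $U''-xU'/D+U=0$ with $U(0)=0$. Hence $U\to\sin$ in $C^2[-\pi,\pi]$ as $D\to\infty$. Let $x_1$ be the maximizer of $U$ on $[-\pi,\pi]$, so that $x_1\to\pi/2$. For small $\kappa>0$, put
\[
\mathcal A=\{x\in\R:\ U(x_1)-\kappa\le U(x)\le U(x_1)\},\qquad T=\mathbf 1\{\sqrt Dz\in\mathcal A\}.
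\]
Note that $T$ is a function of $y$. By the $C^2$ convergence, $\mathcal A\cap[-\pi,\pi]$ is an interval inside $[1,2]$ whose length is between $c\sqrt\kappa$ and $C\sqrt\kappa$.

The even function $\mathcal E=U^2+U'^2$ satisfies $\mathcal E'=2xU'^2/D$. So for $x\in\mathcal A$ with $|x|>\pi$,
\[
U'(x)^2=\mathcal E(x)-U(x)^2\ge\mathcal E(\pi)-\mathcal E(x_1)=\frac2D\int_{x_1}^\pi sU'(s)^2\,ds\ge\frac cD .
\]
Each value of $U$ is taken at most $D$ times, so $\int_{\mathcal A}|U'|\le D\kappa$. Hence $\mathcal A\setminus[-\pi,\pi]$ has length at most $CD^{3/2}\kappa$. Returning to the variable $z=x/\sqrt D$,
\[
\E[zT]\ge\frac{c\sqrt\kappa}{D}-CD\kappa,\qquad\E[T^2]\le C\sqrt{\kappa/D}+CD\kappa .
\]
Choose $\kappa$ to be a sufficiently small constant times $D^{-4}$. Then $\E[zT]\ge cD^{-3}$ and $\E[T^2]\le CD^{-5/2}$. Thus $\So\ge\E[zT]^2/\E[T^2]\ge cD^{-7/2}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:generic}}

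\begin{proof}
The function $K$ is bounded and Lipschitz. Let $\mathcal K$ be the closed span in $L^2(\mu)$ of the functions $yK(\tau y)$, $\tau\in\R$. Let $\chi$ be the component of $m$ orthogonal to $\mathcal K$, and put $d\nu=y\chi\,d\mu$. By Lemma~\ref{lem:mellin}, the even part of $\nu$ vanishes.

If the odd part of $K$ is not zero, the lemma shows that the odd part of $\nu$ vanishes too. If instead $g$ is odd, then $\mu$ is symmetric, $m$ is odd, and $\mathcal K$ is invariant under $y\mapsto-y$. In that case $\chi$ is odd and $\nu$ is even. Either way $\nu=0$, so $m\in\mathcal K$ and $S(\mathcal K)=\So$.

For fixed $\tau$, equation \eqref{eq:Psi} gives
\[
\big|\Psi_{\tau/\phi}(y,G)-K(\tau y)\big|\le\|f'\|_\infty\frac{|\tau|}{\phi}\big(|c_1G|+v\,\E|G'|\big).
\]
Since $G$ and $G'$ have variance $\phi\E y^2$, we get $\|y\Psi_{\tau/\phi}-yK(\tau y)\|_{L^2}=O(\phi^{-1/2})$. Applying this to finite linear combinations gives $\liminf_{\phi\to\infty}\Sc\ge S(\mathcal K)=\So$. Conversely, $\Sc\le\So$ because $\E[z\mid y,G]=m(y)$. The last assertion follows from Theorem~\ref{thm:dich}, since $\Sp$ and $\So$ do not depend on $\phi$.
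\end{proof}

\end{document}
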